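# Randomized Sensor Placement that Keeps the 63% Guarantee under τ Adversarial Failures with O(τ) Extra Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the placement of contamination sensors when an adversary can inspect the deployment and disable up to $\tau$ sensors. Krause et al. (2008a) showed that penalty reduction objectives are submodular, so that without failures a greedy placement of $k$ sensors attains $1-1/e\approx63\%$ of the optimum. For a growing number of failures, the best published general guarantee known to us is 38.7%. We prove an inequality for penalty reductions that does not follow from submodularity, and use it to recover the full 63%. For explicitly listed scenarios, our randomized polynomial-time algorithm places at most $k+273\tau$ sensors. Its expected score after the worst failures is at least $1-1/e$ times the score that $k$ sensors can guarantee, even if those $k$ are placed at random and hidden from the adversary. With only $k$ sensors the factor is $(1-1/e)(1-273\tau/k)$. Against this hidden benchmark, and for $\tau$ proportional to $k$, a loss of order $\tau/k$ is unavoidable unless NP = RP. The guarantees extend to location-specific costs, with the budget measured in units of the largest cost.

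**Keywords:** Contamination detection, sensor failures, robust optimization, approximation algorithms.

## Introduction

Someone who can inject a contaminant into a water network may also be able to disable some of the sensors that protect it. A placement optimized for working sensors can be very fragile in this situation, because the optimization gives no credit for watching the same part of the network twice.

Krause, Leskovec, Guestrin, VanBriesen and Faloutsos (2008a) expressed the usual design criteria, including detection time and affected population, as *penalty reductions*. Their main theorem states that these functions are submodular, which gives a polynomial-time placement within a factor $1-1/e$ of the optimum. This constant cannot be raised unless P = NP (Feige, 1998). Their argument also covers random failures. It does not cover deliberate ones, because a minimum of submodular functions need not be submodular.

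We show that the same constant can be achieved, for the same objectives, against deliberate failures. For unit costs, our results are as follows.

- With $273\tau$ extra sensors, the factor $1-1/e$ holds in expectation against an adversary who sees the placement and removes $\tau$ sensors. The running time is polynomial for every $\tau$.
- Without extra sensors, the factor is $(1-1/e)(1-273\tau/k)$. It tends to $1-1/e$ whenever $\tau=o(k)$.
- The algorithm needs only $\tau$. Its guarantee holds for every family of failure sets of size at most $\tau$, each compared with its own optimum.
- The benchmark may be a random placement hidden from the adversary. For this benchmark and $\tau=\lfloor\gamma k\rfloor$, with small fixed $\gamma>0$, the best polynomial-time factor is $1-1/e-\Theta(\gamma)$ unless NP = RP.
- With a larger loss, which still vanishes for $\tau=o(k)$, a single placement competes with a planner who knows the failures in advance. This holds with high probability for all failure sets at once.

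The results are theoretical. The constant 273 makes them relevant to large deployments, and we report no experiments.

## Related work

Krause et al. (2008b) formulated the problem of maximizing a submodular function after $\tau$ worst-case removals. Their algorithm exceeds the budget by a logarithmic factor and takes time exponential in $\tau$. Orlin et al. (2018) obtained $1-1/e-\varepsilon$ for constant $\tau$, and an asymptotic factor of $0.387$ for $\tau=o(\sqrt k)$. They also reached $1-1/e$ asymptotically for growing $\tau$, assuming that every sensor has $\tau$ identical copies. Bogunovic et al. (2017) extended the factor $0.387$ to $\tau=o(k/\log^3k)$. Tzoumas et al. (2017) allow every $\tau$, with a guarantee that depends on the curvature of the objective. These algorithms accept general monotone submodular functions. Ours is specific to penalty reductions, but needs neither copies nor bounded curvature.

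Closest to our analysis is the work on *addition robustness*, introduced by Dütting et al. (2025). There, a random solution must remain good in expectation when an unknown fixed set is added to it. For general monotone submodular functions, Fu et al. (2026) showed that the threshold with polynomially many queries is $2-\sqrt2\approx0.586$. The case $Y=Y'$ of our Theorem 1 is a statement of this type for coverage functions, and we claim no priority for that case. The additional distance term in Theorem 1 is what lets us handle, with only $O(\tau)$ extra sensors, an adversary who sees the random solution.

We borrow several other ideas. Orlin et al. (2018) and Bogunovic et al. (2017) also choose a protective set before the remaining sensors, and the former exploit the fact that concentrated value improves the approximation factor. Randomized sensing strategies were studied by Krause et al. (2011). Our concave relaxation comes from the Poisson rounding of Dughmi et al. (2011), and our treatment of costs follows Shmoys and Tardos (1993). Vondrák (2010) applied self-bounding inequalities to submodular functions. Using a margin to absorb sampling error is familiar from statistical learning (Massart and Nédélec, 2006).

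## Sensor placement objectives

We use the model of Krause et al. (2008a). There is a set $S$ of $n$ locations and a finite list of intrusion scenarios $i$, with probabilities $P(i)$. A sensor at $s$ detects scenario $i$ at time $T(s,i)\in[0,\infty]$. Detection at time $t$ incurs a finite penalty $\pi_i(t)$, nondecreasing in $t$. Put $R(s,i)=\pi_i(\infty)-\pi_i(T(s,i))$. The *penalty reduction* of a placement $A\subseteq S$ is

$$R(A)=\sum_iP(i)\max_{s\in A}R(s,i),\qquad R(\emptyset)=0.$$

Locations have costs, scaled so that $0\le c(s)\le1$. A placement must satisfy $c(A)=\sum_{s\in A}c(s)\le B$. Placing $k$ sensors corresponds to $c\equiv1$ and $B=k$.

The numbers $P(i)$ and $R(s,i)$ are part of the input. In our algorithm, we count real arithmetic operations, exponentials and uniform random draws as single steps. Throughout, $\alpha=1-1/e$, and for a vector $x$ we write $x(N)=\sum_{s\in N}x_s$.

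**Failures.** A *threat model* is a nonempty family $\mathcal F$ of subsets of $S$, each of size at most $\tau$. The score of $A$ after the worst failure is

$$R_{\mathcal F}(A)=\min_{Z\in\mathcal F}R(A\setminus Z).$$

We compare it with

$$\mathrm{OPT}_{\mathcal F}(K)=\max_{O}\ \min_{Z\in\mathcal F}\ \mathbb E\,R(O\setminus Z),$$

where the maximum is over *random* placements $O$ that always cost at most $K$. Thus the benchmark faces an adversary who knows only its distribution, whereas our algorithm faces one who sees the actual placement. In particular, $\mathrm{OPT}_{\mathcal F}(K)$ is at least the customary benchmark $\max_{c(O)\le K}R_{\mathcal F}(O)$.

**Example.** The model $\mathcal F=\{\emptyset\}$ gives the original placement problem. The family $\mathcal F_\tau$ of all sets of at most $\tau$ locations gives the failure model of Orlin et al. (2018). Intermediate families describe sensors that cannot be reached, or small groups that share a power supply.

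**Properties of the penalty reduction.** We first recall the standard representation of $R$ as a weighted coverage function. For a scenario $i$, sort the values $R(s,i)$ as $r_1\ge\dots\ge r_n$, and put $r_{n+1}=0$. For each $m\le n$, create a *slice* $j$ of weight $w_j=P(i)(r_m-r_{m+1})$, and let $N_j$ consist of the first $m$ locations in this order. Writing $\mathrm{cov}(A)=\{j:N_j\cap A\ne\emptyset\}$, we obtain by telescoping

$$R(A)=w(\mathrm{cov}(A)).\tag{1}$$

For $x\in\mathbb R_{\ge0}^S$, let $S_x$ contain each location $s$ independently with probability $1-e^{-x_s}$. Define

$$F_Y(x)=\mathbb E\,R(S_x\cup Y),\qquad F=F_\emptyset,\qquad \Delta(Y,Y')=2R(Y\cup Y')-R(Y)-R(Y').$$

The distance $\Delta(Y,Y')$ is the weight of the slices covered by exactly one of $Y$ and $Y'$.

**Theorem 1.** *Let $R$ have the form (1) with nonnegative weights, as every penalty reduction does. For all $x\ge0$ and all $O,Y,Y'\subseteq S$,*

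$$\frac{F_Y(x)+F_{Y'}(x)}2\ \ge\ \alpha\,\frac{R(O\cup Y)+R(O\cup Y')}2+\langle\nabla F(x),\,x-\mathbf 1_O\rangle+\frac{\Delta(Y,Y')}{13}.$$

All proofs appear after the references. We will take $Y$ and $Y'$ to be sets of surviving sensors. The gradient term does not involve them, so it can be controlled without knowing which sensors fail. The last term shows that two very different sets of survivors cannot both be close to the worst case.

Submodularity alone does not give Theorem 1. On four locations, consider the monotone submodular function

$$f(A)=\min\{2,\ |A\cap\{1,2,3\}|+2\,|A\cap\{4\}|\}.$$

Take $x=(\ln2,\ln2,\ln2,0)$, $O=\emptyset$ and $Y=Y'=\{4\}$. The left side of the inequality is $2$, and the right side is $2\alpha+\frac98\ln2>2.04$.

## Algorithms for optimization

The algorithm has an integer parameter $h$ with $2\tau\le h<B-3$, where $\tau\ge1$. If $c(S)\le B$, it returns $S$, which is optimal after every failure. We therefore assume $c(S)>B$, so that $n>B>h$. There are three steps, and only the last is random.

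### Choosing a reserve

For $X\subseteq S$ and $s\notin X$, let

$$\rho_X(s)=\min_{Y\subseteq X}\frac{R(Y\cup\{s\})}{|Y|+1}.$$

Starting from $H=\emptyset$, add $h$ times a location $s\notin H$ that maximizes $\rho_H(s)$. We call the resulting set $H$ the *reserve*. Let $\lambda\ge0$ be the maximum attained in the last round.

**Lemma 1.** *In polynomial time one can compute $H$, $\lambda$ and slice weights $0\le u_j\le w_j$ with the following properties.*

*(a) We have $\sum_ju_j=\lambda h$, and $u(\mathrm{cov}(X))\ge\lambda|X|$ for all $X\subseteq H$.*

*(b) For all $X\subseteq S\setminus H$ and $Z\subseteq H$,*

$$R(X\cup(H\setminus Z))-R(H\setminus Z)\le\lambda(|X|+|Z|).$$

By (a), the reserve retains at least $\lambda(h-\tau)$ of the weight $u$ after any failure. Our guarantee asks for only $\alpha\lambda h$ of this weight, which leaves a surplus of $\lambda(h/e-\tau)$. Part (b) bounds the other losses in the same unit $\lambda$, so the surplus can pay for them.

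### A fractional placement

We now set the weight $u$ aside. Let $q=w-u$ and $Q(A)=q(\mathrm{cov}(A))$. From here on, except in the proof of Theorem 1, the symbols $F_Y$, $F$ and $\Delta$ refer to $Q$. Put

$$b=B-h-1,\qquad \hat c(s)=\max\{c(s),1/n\},\qquad \xi_K=\max\Big\{0,\ \frac{K}{B-h-3}-1\Big\}.$$

**Lemma 2.** *In polynomial time one can find $x\ge0$, supported on $S\setminus H$ and satisfying $\langle\hat c,x\rangle\le b$, such that for all $K>0$ and all $O\subseteq S\setminus H$ with $c(O)\le K$,*

$$\langle\nabla F(x),\,\mathbf 1_O-x\rangle\le\xi_KF(x).$$

### Rounding

Lay intervals of lengths $x_s$ end to end, starting at $0$, in order of nonincreasing $\hat c(s)$. For $m=1,\dots,\lceil x(S)\rceil$, draw an independent uniform point of $[m-1,m)$. Let $D$ be the set of locations whose intervals are hit. The algorithm returns $A=H\cup D$.

**Lemma 3.** *Every outcome satisfies $c(A)\le B$. Moreover, $\mathbb E\,Q(D\cup Y)\ge F_Y(x)$ for all $Y\subseteq S$.*

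### The guarantee

**Theorem 2.** *Let $R$ be a penalty reduction with explicitly listed scenarios, and let all costs lie in $[0,1]$. Let $\tau\ge1$ be an integer and let $B>273\tau$. With $h=270\tau$, the algorithm runs in polynomial time and returns a random placement $A$ with $c(A)\le B$. For every threat model $\mathcal F$ with sets of size at most $\tau$, and every $K>0$,*

$$\mathbb E\Big[\min_{Z\in\mathcal F}R(A\setminus Z)\Big]\ \ge\ \Big(1-\frac1e\Big)\min\Big\{1,\ \frac{B-273\tau}{K}\Big\}\ \mathrm{OPT}_{\mathcal F}(K).$$

Taking $B=K+273\tau$ gives the factor $1-1/e$ exactly. Taking $B=K=k$ gives $(1-1/e)(1-273\tau/k)$. This exceeds $0.4$ once $k\ge750\tau$, and tends to $1-1/e$ when $\tau=o(k)$.

### A note on the price of failures

Against the hidden benchmark, the linear dependence on $\tau/k$ has the right order.

**Theorem 3.** *Fix a rational $\gamma\in[0,1)$ and $\varepsilon>0$. Consider unit costs and $\tau=\lfloor\gamma k\rfloor$. Unless NP = RP, no randomized polynomial-time algorithm returns, for every penalty reduction and every $k$, a placement $A$ of at most $k$ sensors with*

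$$\mathbb E\,R_{\mathcal F_\tau}(A)\ge\big(1-e^{-(1-\tau/k)}+\varepsilon\big)\,\mathrm{OPT}_{\mathcal F_\tau}(k).$$

Note that $1-e^{-(1-\tau/k)}\le1-1/e-\tau/(ek)$. For the weaker customary benchmark, the constant $1-1/e$ is still optimal (Orlin et al., 2018), but we do not claim that a loss of order $\tau/k$ is necessary there.

## Extensions

### Competing with advance knowledge of the failures

Theorem 2 bounds an expectation. A larger reserve gives a high-probability guarantee against a benchmark that is optimized separately for each failure set.

**Theorem 4.** *Let $R$ and the costs be as in Theorem 2. Let $\tau$ be an integer with $1\le\tau\le B$, let $0<\delta<1$, and suppose that*

$$\theta:=\sqrt{\frac{\tau\ln(eB/\tau)+\ln(1/\delta)}{B}}<\frac1{16}.$$

*Run the algorithm with $h=\lceil11\theta B\rceil$. With probability at least $1-\delta$, all $Z\subseteq S$ with $|Z|\le\tau$ simultaneously satisfy*

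$$R(A\setminus Z)\ \ge\ \Big(1-\frac1e\Big)(1-16\theta)\ \max\{R(O):O\subseteq S\setminus Z,\ c(O)\le B\}.$$

### Several criteria and random outages

Theorems 2 and 4 use only the representation (1). They therefore apply to nonnegative weighted sums of penalty reductions. They also apply to the average of $R$ over an explicit list of random outage patterns, when the adversary acts without seeing the pattern. To see this, make one copy of each slice per pattern, remove the affected locations from $N_j$, and multiply $w_j$ by the probability of the pattern.

## Conclusions

For penalty reductions, $O(\tau)$ extra sensors preserve the 63% guarantee in expectation against $\tau$ adversarial failures. Without extra sensors, the guarantee is preserved asymptotically whenever $\tau=o(k)$. We leave open the best constant in place of 273, whether randomness can be avoided, and whether the loss in Theorem 4 can be made linear in $\tau/B$.

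## Proofs

*Proof of Theorem 1.* Every term is linear in the weights, so it suffices to treat one slice $j$ of weight $1$. Put $a=x(N_j)$ and $o=|O\cap N_j|$. Then $F(x)=1-e^{-a}$, and the gradient term equals $e^{-a}(a-o)$. Consider

$$F_Y(x)-\alpha R(O\cup Y)-e^{-a}(a-o).$$

Denote its value by $\sigma_1$ when $Y$ covers the slice, and by $\sigma_0$ when it does not. It suffices to prove that $\sigma_0,\sigma_1\ge0$ and $\sigma_0+\sigma_1\ge2/13$. We use the inequalities $ae^{-a}\le1/e$ and $1+a\le e^a$.

(i) If $o=0$, then $\sigma_1=1/e-ae^{-a}\ge0$ and $\sigma_0=1-(1+a)e^{-a}\ge0$. The function $(1+2a)e^{-a}$ is largest at $a=1/2$. Hence

$$\sigma_0+\sigma_1\ge1+e^{-1}-2e^{-1/2}>0.154>2/13.$$

(ii) If $o\ge1$, then $\sigma_0\ge1/e-ae^{-a}\ge0$ and

$$\sigma_1\ge1/e-(a-1)e^{-a}\ge e^{-1}-e^{-2}>2/13.\qquad\square$$

*Proof of Lemma 1.* To compute $\rho_X(s)$, minimize $\sum_jw_j\max_{r\in N_j}y_r$ over probability vectors $y$ supported on $X\cup\{s\}$ with $y_r\le y_s$ for all $r$. This is a linear program. Its objective equals $\int_0^\infty R(\{r:y_r>t\})\,dt$. Every nonempty level set contains $s$, and the sizes of the level sets integrate to $1$. So the optimum is at least $\rho_X(s)$. The uniform vector on a minimizing set $Y\cup\{s\}$ attains this value.

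(a) The number $\rho_X(s)$ cannot increase when $X$ grows. Hence the maxima in successive rounds are nonincreasing, and all are at least $\lambda$. For a nonempty $X\subseteq H$, the round in which its last element was added shows that

$$R(X)\ge\lambda|X|.\tag{2}$$

Give each $s\in H$ a demand $\lambda$, to be supplied by the slices it covers, and give slice $j$ a supply $w_j$. By (2) and the max-flow min-cut theorem, a maximum flow meets all demands. Let $u_j$ be the amount supplied by slice $j$. The total is $\lambda h$, and the demand of any $X\subseteq H$ is met from $\mathrm{cov}(X)$.

(b) The function $d(W)=R(W)-\lambda|W|$ is submodular. By (2), it is nonnegative on subsets of $H$. Every $s\notin H$ was a candidate in the last round, so there is a set $W_s$ with $s\in W_s\subseteq H\cup\{s\}$ and $d(W_s)\le0$.

Form the union of the sets $W_s$ for $s\in X$, one at a time. If $W$ is the union so far and $s$ is new, then $W\cap W_s\subseteq H$. By induction,

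$$d(W\cup W_s)\le d(W)+d(W_s)-d(W\cap W_s)\le0.$$

The final union has the form $X\cup V$ with $V\subseteq H$, and so $R(X\cup V)\le\lambda(|X|+|V|)$. Submodularity, monotonicity and (2) now give

$$R(X\cup(H\setminus Z))-R(H\setminus Z)\le R(X\cup V)-R(V\setminus Z)\le\lambda(|X|+|Z|).\qquad\square$$

*Proof of Lemma 2.* Let $J$ be the set of slices with $q_j>0$ and $N_j\not\subseteq H$. If $J$ is empty, then $\partial_sF=0$ for all $s\notin H$, and $x=0$ works. Otherwise, we apply the method of Frank and Wolfe (1956) to

$$\Psi(x)=\ln\sum_{j\in J}q_je^{-x(N_j)}$$

on the simplex of vectors $x\ge0$ supported on $S\setminus H$ with $\langle\hat c,x\rangle=b$. On this simplex, $0\le x(N_j)\le bn$. Hence the values of $\Psi$ lie in an interval of length $bn$.

At the current point, let $p$ be the probability distribution on $J$ proportional to $q_je^{-x(N_j)}$. For $s\notin H$, put

$$z_s=-\partial_s\Psi(x)=\sum_{j\in J:\,s\in N_j}p_j,\qquad \nu=\max_{s\notin H}\frac{z_s}{\hat c(s)}.$$

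Since $\sum_{s\notin H}z_s\ge1$ and $\hat c\le1$, we have $\nu\ge1/n$.

Stop if $b\nu-\langle z,x\rangle\le1/n$. Otherwise, move toward the vertex $(b/\hat c(s))\mathbf 1_{\{s\}}$ for a location $s$ attaining $\nu$. Parametrize this segment by $[0,1]$. The initial derivative of $\Psi$ is less than $-1/n$. The second derivative is everywhere a variance of numbers in $[-bn,bn]$, so it is at most $b^2n^2$. A step of length $1/(b^2n^3)$ therefore lowers $\Psi$ by at least $1/(2b^2n^4)$. The procedure stops within $2b^3n^5$ steps, which is polynomial because $b<n$.

At the stopping point, $(b-1)\nu\le b\nu-1/n\le\langle z,x\rangle$. On $S\setminus H$, the gradient $\nabla F(x)$ is a positive multiple of $z$. Also $\hat c(O)\le K+1$. Therefore

$$\langle\nabla F(x),\mathbf 1_O\rangle\le\frac{K+1}{b-1}\langle\nabla F(x),x\rangle\le(1+\xi_K)\langle\nabla F(x),x\rangle.$$

The second inequality uses $\frac{K+1}{b-1}\le\max\{1,\frac K{b-2}\}$, where $b-2=B-h-3>0$. Finally, $ae^{-a}\le1-e^{-a}$ gives $\langle\nabla F(x),x\rangle\le F(x)$. $\square$

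*Proof of Lemma 3.* The first draw costs at most $1$. By the ordering of the intervals, each draw $m\ge2$ costs at most the average of $\hat c$ over $[m-2,m-1)$. Thus $c(D)\le1+\langle\hat c,x\rangle\le b+1$, and $c(A)\le h+b+1=B$.

Let $p_{mj}$ be the probability that draw $m$ selects a location in $N_j$. Then $\sum_mp_{mj}=x(N_j)$. The set $D$ misses slice $j$ with probability $\prod_m(1-p_{mj})\le e^{-x(N_j)}$, and the right side is the probability that $S_x$ misses it. Summing over the slices proves the second claim. $\square$

Theorems 2 and 4 need one more lemma. Call a set $U$ of slices *exposed* if it is disjoint from $\mathrm{cov}(H\setminus Z)$ for some $Z$ with $|Z|\le\tau$. For $X\subseteq S\setminus H$, put $g_U(X)=q(U\cap\mathrm{cov}(X))$. Let $\phi(t)=e^t-t-1$.

**Lemma 4.** *Let $U$ be exposed. If $\lambda=0$, then $g_U\equiv0$. If $\lambda>0$, then for every real $t$,*

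$$\ln\mathbb E\exp\Big(\frac t\lambda\big(g_U(D)-\mathbb E\,g_U(D)\big)\Big)\le|t|\tau+\phi(t)\frac{\mathbb E\,g_U(D)}\lambda.$$

*Proof.* Write $g=g_U$. Since $q\le w$, Lemma 1(b) gives

$$g(X)\le\lambda(|X|+\tau).\tag{3}$$

This settles the case $\lambda=0$. For $\lambda>0$, we use the convolution of $g$ with a modular function (see Lovász, 1983):

$$\bar g(X)=\min_{W\subseteq S\setminus H}\big(g(W)+\lambda|X\setminus W|\big).$$

This function vanishes at $\emptyset$, and adding one element increases it by an amount in $[0,\lambda]$. It is also submodular. Indeed, given minimizers $W,W'$ for $X,X'$, use $W\cup W'$ for $X\cup X'$ and $W\cap W'$ for $X\cap X'$. Then apply the submodularity of $g$ and the inequality

$$|(X\cup X')\setminus(W\cup W')|+|(X\cap X')\setminus(W\cap W')|\le|X\setminus W|+|X'\setminus W'|,$$

which holds element by element.

Choosing $W=X$ shows that $\bar g\le g$. Conversely, $g(X)\le g(W)+g(X\setminus W)$ for every $W$. Applying (3) to the last term gives

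$$0\le g-\bar g\le\lambda\tau.\tag{4}$$

We now use the self-bounding inequality (Boucheron et al., 2013, Theorem 6.12). Let $G\ge0$ be a function of finitely many independent random variables. Suppose that for each $m$ there is a function $G_m$, not depending on the $m$-th variable, such that $0\le G-G_m\le1$ and $\sum_m(G-G_m)\le G$. The inequality states that $\ln\mathbb E\,e^{t(G-\mathbb EG)}\le\phi(t)\,\mathbb EG$ for all real $t$.

Take $G=\bar g(D)/\lambda$, and define $G_m$ in the same way with draw $m$ omitted. Then $0\le G-G_m\le1$. The difference vanishes unless draw $m$ selects a location that no other draw selects. By submodularity,

$$\sum_m(G-G_m)\le\frac1\lambda\sum_{s\in D}\big(\bar g(D)-\bar g(D\setminus\{s\})\big)\le G.$$

So the inequality applies. By (4), the variable $(g(D)-\mathbb E\,g(D))/\lambda$ differs from $G-\mathbb EG$ by at most $\tau$, and $\mathbb EG\le\mathbb E\,g(D)/\lambda$. Since $\phi\ge0$, the lemma follows. $\square$

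*Proof of Theorem 2.* We have $2\tau\le h<B-3$. Feasibility and the running time follow from Lemmas 1–3, since there are at most $\lceil bn\rceil$ draws.

*Step 1: from $R$ to $Q$.* Let $|Z|\le\tau$ and $Y=H\setminus Z$. By submodularity and Lemma 1(b), removing $D\cap Z$ from $D\cup Y$ lowers $R$ by at most $\lambda(|D\cap Z|+|H\cap Z|)\le\lambda\tau$. By Lemma 1(a), $R(D\cup Y)\ge Q(D\cup Y)+\lambda(h-\tau)$. Hence

$$R(A\setminus Z)\ge Q(D\cup Y)+\lambda(h-2\tau).\tag{5}$$

Every placement $O$ satisfies $O\setminus Z\subseteq(O\setminus H)\cup Y$. Since $u$ has total weight $\lambda h$,

$$Q((O\setminus H)\cup Y)\ge R(O\setminus Z)-\lambda h.\tag{6}$$

Both inequalities hold for every admissible $h$.

*Step 2: a margin for each set of survivors.* Let $\mathcal Y=\{H\setminus Z:Z\in\mathcal F\}$. It has at most $\sum_{m\le\tau}\binom hm\le(eh/\tau)^\tau$ members, so

$$\ln|\mathcal Y|\le\tau\ln(270e)\le6.6\,\tau.$$

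Put $\mu_Y=\mathbb E\,Q(D\cup Y)$, and choose $Y_0\in\mathcal Y$ minimizing $\mu_Y$. This choice does not depend on the outcome of the draws.

Write $v=\mathrm{OPT}_{\mathcal F}(K)$, and let $O$ be a random placement attaining it. Apply Theorem 1 to $Q$ with the sets $O\setminus H$, $Y$ and $Y_0$, and average over $O$. Lemma 2, Lemma 3 and (6) give, for every $Y\in\mathcal Y$,

$$\mu_Y\ge\frac{\mu_Y+\mu_{Y_0}}2\ge\alpha(v-\lambda h)-\xi_KF(x)+\frac{\Delta(Y,Y_0)}{13}.\tag{7}$$

*Step 3: the margin absorbs the sampling error.* The sets

$$U_Y^+=\mathrm{cov}(Y_0)\setminus\mathrm{cov}(Y),\qquad U_Y^-=\mathrm{cov}(Y)\setminus\mathrm{cov}(Y_0)$$

are both exposed, and $q(U_Y^+)+q(U_Y^-)=\Delta(Y,Y_0)$. Define

$$X_Y^+=\mathbb E\,g_{U_Y^+}(D)-g_{U_Y^+}(D)-\frac{q(U_Y^+)}{13},\qquad X_Y^-=g_{U_Y^-}(D)-\mathbb E\,g_{U_Y^-}(D)-\frac{q(U_Y^-)}{13}.$$

The difference $Q(D\cup Y)-Q(D\cup Y_0)$ equals $g_{U_Y^+}(D)-g_{U_Y^-}(D)$ plus a constant. Therefore

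$$Q(D\cup Y)=\mu_Y-\frac{\Delta(Y,Y_0)}{13}+\big(Q(D\cup Y_0)-\mu_{Y_0}\big)-X_Y^+-X_Y^-.\tag{8}$$

Suppose that $\lambda>0$. We have $\phi(\pm1/7)<0.0108<1/91$ and $\mathbb E\,g_U(D)\le q(U)$. Lemma 4 with $t=\mp1/7$ thus gives

$$\mathbb E\exp\big(X_Y^\pm/(7\lambda)\big)\le e^{\tau/7}.$$

By Jensen's inequality, for each sign,

$$\mathbb E\max_{Y\in\mathcal Y}X_Y^\pm\le7\lambda\ln\sum_{Y\in\mathcal Y}\mathbb E\exp\big(X_Y^\pm/(7\lambda)\big)\le\lambda(\tau+7\ln|\mathcal Y|)\le47.2\,\lambda\tau.\tag{9}$$

If $\lambda=0$, the final bound still holds, because then $X_Y^\pm\le0$.

*Step 4: the reserve pays for the remaining losses.* The term $Q(D\cup Y_0)-\mu_{Y_0}$ in (8) has mean zero and does not depend on $Y$. Substitute (7) into (8), minimize over $Y$, and take expectations. By (5) and (9),

$$\begin{aligned}\mathbb E\,R_{\mathcal F}(A)&\ge\alpha(v-\lambda h)-\xi_KF(x)-94.4\,\lambda\tau+\lambda(h-2\tau)\\&=\alpha v-\xi_KF(x)+\lambda\Big(\frac he-96.4\,\tau\Big).\end{aligned}$$

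The last term is nonnegative, since $270/e>99$.

Inequality (5) also gives $R_{\mathcal F}(A)\ge Q(D)$ for every outcome. Hence $F(x)\le\mathbb E\,R_{\mathcal F}(A)$ by Lemma 3, and so $(1+\xi_K)\,\mathbb E\,R_{\mathcal F}(A)\ge\alpha v$. Finally,

$$\frac1{1+\xi_K}=\min\Big\{1,\frac{B-h-3}K\Big\}\ge\min\Big\{1,\frac{B-273\tau}K\Big\}.\qquad\square$$

*Proof of Theorem 3.* We may assume $\varepsilon<1/e$. Feige (1998, proof of Theorem 5.3) shows that, for every $\eta>0$, it is NP-hard to distinguish the following two cases for a set system and an integer $k$:

(i) some $k$ sets cover the whole universe;

(ii) any $k$ sets cover at most a fraction $\alpha+\eta$ of it.

Given such a system, create one equally likely scenario per element. Create $M=\lceil2k/\varepsilon\rceil$ numbered locations per set, each detecting exactly the elements of that set at time $0$. Let the penalty be $0$ at finite times and $1$ at infinity. Then $R$ is the covered fraction of the universe.

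In case (i), choose a number uniformly from $\{1,\dots,M\}$, and place sensors at the locations with that number belonging to the $k$ covering sets. Any fixed $\tau$ failures affect at most $\tau$ of the numbers. Thus $\mathrm{OPT}_{\mathcal F_\tau}(k)\ge1-\tau/M\ge1-\varepsilon/2$.

Run the supposed algorithm and discard any $\min\{\tau,|A|\}$ of its sensors. At most $k-\tau$ remain. In case (i), they leave an expected fraction of at most $e^{-(1-\tau/k)}-\varepsilon/2$ uncovered. Now add $\tau$ sets greedily. Since $k$ sets cover everything, each addition multiplies the uncovered fraction by at most $1-1/k$. The expected uncovered fraction is then at most

$$\big(e^{-(1-\tau/k)}-\varepsilon/2\big)e^{-\tau/k}\le\frac1e-\frac\varepsilon{2e}.$$

Take $\eta=\varepsilon/(4e)$. In case (i), the resulting collection of at most $k$ sets covers more than $\alpha+\eta$ with probability at least $\eta$. In case (ii), it never does. Repeating a constant number of times gives NP = RP. $\square$

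*Proof of Theorem 4.* We have $\theta B\ge\theta^2B\ge\tau\ge1$. Hence $h\ge2\tau$ and $h+3\le15\theta B<B$, so $h$ is admissible.

There are at most $(eB/\tau)^\tau=\delta e^{\theta^2B}$ sets $Y=H\setminus Z$ with $|Z|\le\tau$. Fix one, and let $U$ be the set of slices it does not cover. Then $U$ is exposed, and $Q(D\cup Y)=Q(Y)+g_U(D)$. As before, write $\mu_Y=\mathbb E\,Q(D\cup Y)$, so that $\mathbb E\,g_U(D)\le\mu_Y$.

Apply Lemma 4 with $t=-\theta$, using $\phi(-\theta)\le\theta^2/2$. By Markov's inequality,

$$Q(D\cup Y)\ge(1-\theta/2)\mu_Y-\lambda(\tau+\theta B)\tag{10}$$

fails with probability at most $e^{-\theta^2B}$. When $\lambda=0$, it never fails. So with probability at least $1-\delta$, inequality (10) holds for all these sets $Y$. Assume that it does.

Let $|Z|\le\tau$ and $Y=H\setminus Z$. Since $3\tau+\theta B\le4\theta B\le h/e$, inequalities (5) and (10) give

$$R(A\setminus Z)\ge(1-\theta/2)\mu_Y+\alpha\lambda h\ge(1-\theta/2)(\mu_Y+\alpha\lambda h).$$

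Now let $O\subseteq S\setminus Z$ satisfy $c(O)\le B$. Apply Theorem 1 to $Q$ with $O\setminus H$ and $Y'=Y$. Lemma 2, Lemma 3 and (6) give

$$\mu_Y\ge\alpha(R(O)-\lambda h)-\xi_BF(x).$$

Since $F(x)\le\mu_Y$, it follows that $(1+\xi_B)(\mu_Y+\alpha\lambda h)\ge\alpha R(O)$. Also $1/(1+\xi_B)=(B-h-3)/B\ge1-15\theta$. Therefore

$$R(A\setminus Z)\ge(1-\theta/2)(1-15\theta)\,\alpha R(O)\ge(1-16\theta)\,\alpha R(O).\qquad\square$$
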